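# Exact rates of convergence in the maximization of sums of heterogeneous quadratic forms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\mathbf A_1,\dots,\mathbf A_k$ be symmetric, positive definite $n\times n$ matrices, $k\le n$. Bolla, Michaletzky, Tusnády and Ziermann proposed to maximize $\sum_i\mathbf x_i^T\mathbf A_i\mathbf x_i$ over orthonormal systems by repeated polar decompositions. We determine the form of the leading term of the error of this iteration, for every starting point. Unless the sequence becomes constant, the error after $m$ steps is either $\rho^m(\xi+o(1))$ or $m^{-\alpha}(\xi+o(1))$, with a nonzero matrix $\xi$. As the dimensions, the matrices and the starting point vary, the exponents $\alpha$ that occur are exactly $1$ and the rationals in $(0,\frac12]$. Those that occur when the limit is a global maximum are exactly $\frac12$ and the rationals in $(0,\frac14]$.

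## 1. Introduction

The power method for one symmetric, positive definite matrix is completely understood. Its iterates converge to an eigenvector, and the error, unless it vanishes, is asymptotically a geometric sequence times another eigenvector.

One may ask for an equally precise description when $k$ orthonormal vectors are driven by $k$ different positive definite matrices. The iteration of Bolla, Michaletzky, Tusnády and Ziermann [BMTZ98] replaces $\mathbf X=(\mathbf x_1,\dots,\mathbf x_k)$ by the orthonormal polar factor of $(\mathbf A_1\mathbf x_1,\dots,\mathbf A_k\mathbf x_k)$. Their main result, Theorem 6.2, says that the resulting sequence $\mathbf X^{(m)}$ converges if $k<n$ and one of its limit points is a global maximum. Its proof also asserts exponential speed. This assertion fails already for two diagonal $3\times3$ matrices (Section 3).

The iteration is an instance of the generalized power method [JNRS10]. Convergence without the two hypotheses follows from Łojasiewicz's inequality, by the method of [AMA05] and [AB09], which Li and Zhang [LZ19] developed for polar iterations. That method gives *upper bounds*, geometric or of power type. Linear rates are known under a Morse–Bott condition [LZ19] and for objectives of the form $\operatorname{tr}\mathbf X^T\mathbf A\mathbf X\mathbf B$ [LWS15], [WJLS23]. See also [So26] for a local analysis of a related iteration at limits of full rank. At a degenerate limit these results do not say whether the error has an exact order or a limiting direction, or which orders are possible.

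It will be shown that, for all positive definite data and all $k\le n$, every sequence that does not become constant satisfies

$$\mathbf X^{(m)}=\mathbf X+\rho^m(\xi+o(1))\qquad\text{or}\qquad \mathbf X^{(m)}=\mathbf X+m^{-\alpha}(\xi+o(1)),\qquad \xi\ne0 .$$

No rank or nondegeneracy condition is imposed. The exponent $\alpha$ belongs to

$$\mathcal E=\{1\}\cup\big(\mathbb Q\cap(0,\tfrac12]\big),$$

and if $\mathbf X$ is a local maximum it belongs to

$$\mathcal E_{\max}=\{\tfrac12\}\cup\big(\mathbb Q\cap(0,\tfrac14]\big)$$

(Theorem 5.1). Conversely, in suitable dimensions $k<n$ every element of $\mathcal E$ occurs, and every element of $\mathcal E_{\max}$ occurs at a global maximum (Theorem 6.1).

The closest earlier results concern continuous time. The existence of a limiting direction for analytic gradient flows is Thom's gradient conjecture, proved by Kurdyka, Mostowski and Parusiński [KMP00]. Choi and Hung [CH24] obtained directions and rates for perturbed flows and evolution equations. Proposition 4.1 below is a variant of their results. We prove it in the form needed here, using the characteristic exponents and the control function of [KMP00]. Our contribution is the passage to the discrete iteration, which need not even be single-valued at its limit, and the determination of the two sets of exponents.

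## 2. The optimization problem

Let $\mathbf A_1,\dots,\mathbf A_k$ be symmetric, positive definite $n\times n$ matrices, $1\le k\le n$. Write $\mathbf A(\mathbf X)=(\mathbf A_1\mathbf x_1,\dots,\mathbf A_k\mathbf x_k)$, and consider

$$f(\mathbf X)=\operatorname{tr}\mathbf X^T\mathbf A(\mathbf X)$$

on the Stiefel manifold $V_{n,k}=\{\mathbf X:\mathbf X^T\mathbf X=\mathbf I_k\}$. The Frobenius norm is denoted by $\|\cdot\|$.

The normal vectors at $\mathbf X$ are the matrices $\mathbf{XS}$ with $\mathbf S$ symmetric. Thus $\mathbf X$ is critical if and only if $\mathbf A(\mathbf X)=\mathbf{XS}$ for such an $\mathbf S$. In that case the second derivative of $f$ along a curve through $\mathbf X$ with velocity $\xi$ is twice

$$\mathcal H_{\mathbf X}(\xi)=\operatorname{tr}\xi^T\mathbf A(\xi)-\operatorname{tr}\xi\mathbf S\xi^T \tag{2.1}$$

([BMTZ98], Proposition 4.1).

We use Łojasiewicz's inequality [Lo65]: if $h$ is real analytic near $0$ and $h(0)=0$, there are $c>0$ and $\vartheta\in(0,1)$ such that

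$$|\nabla h|\ge c|h|^{\vartheta}\quad\text{near }0. \tag{2.2}$$

The positive constants $c,C$ may change from line to line. The sign $\asymp$ means that the ratio of the two sides lies between two such constants.

## 3. The algorithm

By an *orbit* we mean any sequence in $V_{n,k}$ with

$$\mathbf A(\mathbf X^{(m)})=\mathbf X^{(m+1)}\mathbf S^{(m+1)},\qquad \mathbf S^{(m+1)}\ \text{symmetric, positive semidefinite}. \tag{3.1}$$

If the polar decomposition is not unique, any choice is allowed. Recall that $\mathbf X^{(m+1)}$ maximizes $\operatorname{tr}\mathbf Y^T\mathbf A(\mathbf X^{(m)})$ over $\mathbf Y\in V_{n,k}$. We first repeat the known argument for convergence.

**PROPOSITION 3.1.** *Every orbit converges, and its limit satisfies $\mathbf A(\mathbf X)=\mathbf{XS}$ with $\mathbf S\ge0$.*

*Proof:* Put $\Delta=\mathbf X^{(m+1)}-\mathbf X^{(m)}$. Then

$$f(\mathbf X^{(m+1)})-f(\mathbf X^{(m)})=2\operatorname{tr}\Delta^T\mathbf A(\mathbf X^{(m)})+\operatorname{tr}\Delta^T\mathbf A(\Delta)\ge c\|\Delta\|^2 .$$

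Also $\mathbf A(\mathbf X^{(m)})=\mathbf X^{(m)}\mathbf S^{(m+1)}+\Delta\mathbf S^{(m+1)}$, and the first term is normal at $\mathbf X^{(m)}$. So the gradient of $f$ along $V_{n,k}$ at $\mathbf X^{(m)}$ has norm at most $C\|\Delta\|$.

Let $\mathbf X$ be a limit point. The numbers $e_m=f(\mathbf X)-f(\mathbf X^{(m)})$ decrease to $0$. If one of them vanishes, the orbit is constant from then on. Otherwise (2.2) gives, while $\mathbf X^{(m)}$ is in a fixed neighbourhood of $\mathbf X$,

$$e_m^{1-\vartheta}-e_{m+1}^{1-\vartheta}\ge(1-\vartheta)e_m^{-\vartheta}(e_m-e_{m+1})\ge c\|\Delta\| .$$

By summation, an orbit that has come close enough to $\mathbf X$ cannot leave the neighbourhood and has finite length. Now pass to the limit in (3.1). ■

Fix a point $\mathbf X$ with $\mathbf A(\mathbf X)=\mathbf{XS}$, $\mathbf S\ge0$. Introduce the scalar product $\langle\xi,\eta\rangle=\operatorname{tr}\xi^T\mathbf A(\eta)$, with norm $|\cdot|$. Let $\Psi$ be any analytic parametrization of $V_{n,k}$ near $\mathbf X$ by the tangent space, with $\Psi(0)=\mathbf X$ and $d\Psi(0)$ the identity. Set

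$$\varphi(x)=\tfrac12\big(f(\mathbf X)-f(\Psi(x))\big),\qquad H=\nabla^2\varphi(0),$$

where derivatives refer to $\langle\cdot,\cdot\rangle$. By (2.1),

$$\langle(I+H)\xi,\xi\rangle=\operatorname{tr}\xi\mathbf S\xi^T\ge0 . \tag{3.2}$$

**LEMMA 3.1.** *If $x,x^+$ are near $0$ and a step of the algorithm leads from $\Psi(x)$ to $\Psi(x^+)$, then*

$$x-x^+=\nabla\varphi(x^+)+O\big(|x^+|\,|\nabla\varphi(x^+)|\big). \tag{3.3}$$

*Proof:* By (3.1), $\mathbf A(\Psi(x))$ is normal at $\Psi(x^+)$. That is, $\langle\Psi(x),d\Psi(x^+)\eta\rangle=0$ for all $\eta$. Therefore

$$\langle\nabla\varphi(x^+),\eta\rangle=\langle\Psi(x)-\Psi(x^+),d\Psi(x^+)\eta\rangle=\langle x-x^+,\eta\rangle+O\big((|x|+|x^+|)\,|x-x^+|\,|\eta|\big).$$

This gives first $|x-x^+|\le2|\nabla\varphi(x^+)|\le C|x^+|$, and then (3.3). ■

The gradient in (3.3) is taken at the *new* point. This is why $\mathbf S$ may be singular.

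*Example.* Let $n=3$, $k=2$, $\epsilon\in\{0,1\}$ and

$$\mathbf A_1=\begin{pmatrix}2&0&0\\0&1&\epsilon\\0&\epsilon&2\end{pmatrix},\quad \mathbf A_2=\begin{pmatrix}1&0&\epsilon\\0&2&0\\\epsilon&0&2\end{pmatrix},\quad \mathbf X(\theta)=\frac12\begin{pmatrix}\cos\theta+1&\cos\theta-1\\\cos\theta-1&\cos\theta+1\\\sqrt2\sin\theta&\sqrt2\sin\theta\end{pmatrix}.$$

The sum and the difference of the columns of $\mathbf A(\mathbf X(\theta))$ are orthogonal, so the polar factor is found by normalizing them. For small $\theta$ it is $\mathbf X(\theta^+)$, where

$$\tan\theta^+=\frac{4\sin\theta-\sqrt2\,\epsilon(1-\cos\theta)}{1+3\cos\theta+\sqrt2\,\epsilon\sin\theta}.$$

Start from a small $\theta_0>0$. If $\epsilon=1$, then $\theta^+=\theta-\frac{3\sqrt2}8\theta^2+O(\theta^3)$, so $\theta_m\sim4\sqrt2/(3m)$.

If $\epsilon=0$, then $\theta^+=\theta-\theta^3/8+O(\theta^5)$, so $\theta_m\sim2/\sqrt m$. Here the limit is a global maximum, since $f\le4=f(\mathbf X(0))$. Hence the exponential speed asserted in the proof of Theorem 6.2 of [BMTZ98] does not hold in general.

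## 4. Structural properties of analytic functions at a critical point

In this section $h$ is real analytic near the origin of a Euclidean space, with $h(0)=0$ and $\nabla h(0)=0$.

The word *definable* means globally subanalytic. The restriction of $h$ to a small closed ball is definable, and so is everything obtained from it by first order formulas. We need the following standard facts [DM96].

- A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable is piecewise $C^1$ and monotone, and the number of pieces is bounded in a definable family.
- Every point in the closure of a definable set is the limit of a definable arc in that set (curve selection). From a definable family of nonempty sets one can choose points definably.
- A definable function on $(0,\varepsilon)$ has a convergent Puiseux expansion at $0$.

On the set $\{h>0\}$ define $r,\omega,a,b,g$ by

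$$r=|u|,\qquad\omega=\frac ur,\qquad\frac{r\nabla h}{h}=a\omega+b,\quad b\perp\omega,\qquad g=\sqrt{a^2+|b|^2}.$$

A definable arc in $\{h>0\}$ tending to $0$ can be parametrized by $r$. Along it $r\,d\omega/dr\to0$ and $h\sim cr^\ell$ with a rational $\ell\ge2$, the *order* of the arc. Since $r\frac d{dr}\log h=a+\langle b,r\,d\omega/dr\rangle$, along the arc we have

$$a=\ell+o(1+|b|). \tag{4.1}$$

**LEMMA 4.1.** *The following statements hold on $\{h>0\}$ near $0$.*

*(a) $g\ge1$.*

*(b) For every $K>0$ there are a finite set $\mathcal L_K\subset\mathbb Q$ and a constant $C$ such that each point with $g\le K$ satisfies $C^{-1}\le h/r^\ell\le C$ for some $\ell\in\mathcal L_K$. Each $\ell\in\mathcal L_K$ is the order of an arc along which $a\to\ell$.*

*(c) Let $\ell\in\mathbb Q$, $F=h/r^\ell$ and $C>1$. There is $\delta\in(0,1)$ such that $|a-\ell|\le r^\delta g$ wherever $C^{-1}\le F\le C$.*

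*(d) Let $F$ be as in (c), and let $F_0>0$. There are $\sigma\in(\frac12,1)$ and $\eta>0$ such that $|F-F_0|^\sigma\le|b|+r^\eta$ wherever $|F-F_0|$ is small enough.*

*Proof:* (a) An arc on which $g<1$ would contradict (4.1).

(b) Let $\mathcal L_K$ be the set of accumulation values of $a$ as $u\to0$ within $\{g\le K\}$. By curve selection and (4.1), each of them is the order of an arc along which $a$ tends to it. Thus $\mathcal L_K$ is a definable set of rationals, and so it is finite. If no $C$ worked, then $\min_{\ell\in\mathcal L_K}\max(h/r^\ell,r^\ell/h)$ would tend to infinity along an arc in $\{g\le K\}$. This is impossible, because the order of that arc lies in $\mathcal L_K$.

(c) Arcs in $\{C^{-1}\le F\le C\}$ have order $\ell$, so $|a-\ell|/g\to0$ along them. By curve selection, the supremum of $|a-\ell|/g$ over the points of this set with $|u|=r$ tends to $0$. Being definable, it is bounded by a positive power of $r$.

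(d) We follow the points of smallest gradient on the level sets, as in [Ku98]. For $|y|<F_0/2$ put

$$\psi(r,y)=\min\{|b(u)|:\ |u|=r,\ F(u)=F_0+y\},$$

with $\min\emptyset=\infty$, and choose minimizers $r\omega_r(y)$ definably. Differentiation of $F(r\omega_r(y))=F_0+y$ gives $1=F\langle b,\omega_r'(y)\rangle$. Hence $1/\psi\le2F_0|\omega_r'|$ at all but finitely many points of the domain of $\omega_r$. The coordinates of $\omega_r$ are bounded and have a bounded number of monotone pieces. Consequently $\int dy/\psi(r,y)\le C$, uniformly in $r$.

By Fatou's lemma the definable function $\lim_{r\to0}1/\psi(r,y)$ is integrable. By its Puiseux expansion it is smaller than $|y|^{-\sigma}$ for small $y\ne0$, with some $\sigma\in(\frac12,1)$. So $\psi(r,y)\ge|y|^\sigma$ for $r<r_0(y)$, where $r_0$ is positive and definable. For some $M$ we have $r_0(y)\ge|y|^M$ for small $y\neq0$. Taking $y=F-F_0$, we get either $|y|^\sigma\le|b|$ or $|y|^\sigma\le r^{\sigma/M}$. ■

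The gaps in $\mathcal E$ and $\mathcal E_{\max}$ come from Euler's identity.

**LEMMA 4.2.** *Assume that $h=O(|u|^3)$, and let $\ell\in\mathcal L_K$. Then $\ell=3$ or $\ell\ge4$. If $h\ge0$ near $0$, then $\ell=4$ or $\ell\ge6$.*

*Proof:* Expand $h=h_3+h_4+\cdots$ into homogeneous parts. Take an arc with $h\sim cr^\ell$ and $a\to\ell$. The first statement follows from

$$(a-3)h=\langle u,\nabla h\rangle-3h=O(r^4).$$

If $h\ge0$, then $h_3=0$ and $(a-4)h=h_5+O(r^6)$. For fixed $s>1$, the inequalities $h(\pm su)\ge0$ give

$$s|h_5|\le h_4+O(r^6)\le h+|h_5|+O(r^6).$$

If $\ell<6$, then $r^6=o(h)$ along the arc, and therefore $|\ell-4|\le1/(s-1)$. Since $s$ is arbitrary, $\ell=4$. ■

**PROPOSITION 4.1** (cf. [KMP00], [CH24]). *Assume that $h=O(|u|^3)$. There is $K$, depending only on $h$, with the following property. Let $u(t)\to0$ $(t\to\infty)$ be a continuous, piecewise $C^1$ curve with $\nabla h(u(t))\ne0$ and*

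$$u'=-\nabla h(u)+O\big(|u|\,|\nabla h(u)|\big). \tag{4.2}$$

*Then there are $\ell\in\mathcal L_K$ and $\xi\ne0$ such that, with $\alpha=1/(\ell-2)$,*

$$u(t)=t^{-\alpha}(\xi+o(1)),\qquad h(u(t))\sim\frac{\alpha^2}{1+2\alpha}|\xi|^2\,t^{-1-2\alpha}.$$

*Proof:* All statements refer to large $t$. We have $\frac d{dt}h\le-\frac12|\nabla h||u'|<0$, so $h>0$. By (2.2), the remaining length of the curve is at most $Ch^{1-\vartheta}$, and hence so is $r$. Thus $h\ge r^N$, where $N>1/(1-\vartheta)$ is a fixed integer. Put $K=2(N+1)$.

Introduce a new time by $d\tau=(h/r^2)\,dt$. Then (4.2) gives

$$\frac{d\log r}{d\tau}=-a+O(rg),\qquad\frac{d\omega}{d\tau}=-b+O(rg),\qquad\frac{d\log h}{d\tau}=-g^2(1+O(r)). \tag{4.3}$$

For $0<q\le N+1$ it follows that

$$\frac d{d\tau}\log\frac h{r^q}=-g^2+qa+O(rg^2), \tag{4.4}$$

which is negative wherever $g>K$.

We first find $\ell$. Let $q\in(0,N]\setminus\mathcal L_K$. By Lemma 4.1(b), points near $0$ with $h=r^q$ have $g>K$. So at late times the inequality $h<r^q$, once true, remains true. This holds for all but finitely many $q$, and hence $\log h/\log r$ has a limit $\ell\le N$.

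The curve visits $\{g\le K\}$ at arbitrarily late times. Otherwise $h/r^{N+1}$ would eventually decrease, whereas it is at least $1/r$. Therefore $\ell\in\mathcal L_K$, and $F=h/r^\ell$ lies in $[C^{-1},C]$ at all late visits. Between the visits $F$ is monotone by (4.4). So $F\in[C^{-1},C]$ at all late times.

Now (4.4) and Lemma 4.1(c) give $dF/d\tau=-F|b|^2+O(r^\delta g^2)$. If $0<\kappa\ell<\delta$, then $r^\delta=o(h^\kappa)$, and

$$\frac d{d\tau}(F+h^\kappa)\le-c\,\big(|b|+h^{\kappa/2}g\big)^2. \tag{4.5}$$

In particular $F$ tends to some $F_0>0$. Take $\sigma,\eta$ from Lemma 4.1(d), and decrease $\kappa$ so that also $\kappa\ell\le2\eta$. The function $E=F-F_0+h^\kappa$ decreases strictly to $0$, and

$$E^\sigma\le|F-F_0|^\sigma+h^{\kappa\sigma}\le C\big(|b|+h^{\kappa/2}g\big).$$

Together with (4.5) this yields

$$\frac d{d\tau}E^{1-\sigma}\le-c\,\big(|b|+h^{\kappa/2}g\big).$$

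So $|b|$ and $r^\delta g$ are integrable in $\tau$. By (4.3) and Lemma 4.1(c), both $\omega$ and $\log r+\ell\tau$ converge. As $r\to0$, we have $\tau\to\infty$, and

$$t=\int\frac{r^{2-\ell}}F\,d\tau\sim\frac{r^{2-\ell}}{F_0\,\ell(\ell-2)} .$$

This gives the expansion of $u$. It also gives $h\sim r^2/(\ell(\ell-2)t)$, which is the second assertion. ■

## 5. The asymptotic behaviour of the algorithm

**PROPOSITION 5.1.** *Let $\varphi$ be real analytic near $0$, with $\varphi(0)=0$, $\nabla\varphi(0)=0$, and suppose that $H=\nabla^2\varphi(0)$ satisfies $I+H\ge0$. Let $x_m\to0$ be a sequence whose consecutive terms satisfy (3.3). Then exactly one of the following holds.*

*(i) $x_m=0$ for large $m$.*

*(ii) $x_m=\rho^m(\xi+o(1))$, where $0<\rho<1$, $\xi\ne0$ and $(I+H)\xi=\rho^{-1}\xi$.*

*(iii) $x_m=m^{-\alpha}(\xi+o(1))$ and $\varphi(x_m)\sim\frac{\alpha^2}{1+2\alpha}|\xi|^2m^{-1-2\alpha}$, where $0\ne\xi\in\operatorname{Ker}H$.*

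*In (iii), $\alpha$ lies in a finite subset of $\mathcal E$ depending only on $\varphi$. If $\varphi\ge0$ near $0$, then $\alpha\in\mathcal E_{\max}$.*

*Proof:* Put $w_m=\nabla\varphi(x_m)$. By (3.3), $|x_m|\le C|x_{m+1}|$, and Taylor's formula gives

$$w_m=(I+H)w_{m+1}+O\big(|x_{m+1}||w_{m+1}|\big). \tag{5.1}$$

If $w_m=0$ infinitely often, then (5.1) shows that $w_m=0$ for all large $m$, and (i) follows from (3.3). Assume from now on that $w_m\ne0$ for large $m$.

We show that one eigenspace dominates, as in the Poincaré–Perron theorem. Let $\nu'<\nu''$ be consecutive eigenvalues of $I+H$. Split $w_m=w_m'+w_m''$ according to the eigenvalues $\le\nu'$ and $\ge\nu''$, and put $q_m=|w_m'|/|w_m''|\in[0,\infty]$.

Suppose that $q_m\not\to\infty$, and fix $M>\liminf q_m$. Whenever $q_{m+1}\le M$, (5.1) gives

$$q_m\le(\nu'/\nu'')\,q_{m+1}+o(1),$$

where $0\le\nu'/\nu''<1$. Backward induction from arbitrarily large indices shows that $q_m\le M$ for all large $m$. The same inequality then gives $\limsup q_m=0$.

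Thus at each gap of the spectrum one of the two parts is $o(|w_m|)$. Hence there is an eigenvalue $\nu$, with spectral projection $\Pi$, such that

$$w_m=\Pi w_m+o(|w_m|),\qquad|w_m|/|w_{m+1}|\to\nu .$$

Since $w_m\to0$, we have $\nu\ge1$.

*The case $\nu>1$.* The $w_m$ decay geometrically, and so do the $x_m$, by summation of (3.3). For $z_m=\nu^m\Pi w_m$, (5.1) gives $z_m=z_{m+1}+O(|x_{m+1}||z_{m+1}|)$. The relative errors are summable, so $z_m\to z\ne0$. Summing (3.3) again, we get (ii) with $\rho=1/\nu$ and $\xi=z/(\nu-1)$.

*The case $\nu=1$.* Write $x=(u,y)$ and $\nabla\varphi=(p,s)$ according to $\operatorname{Ker}H$ and its orthogonal complement. Then $s_m=o(|p_m|)$. The equation $\partial_y\varphi=0$ has an analytic solution $y=\zeta(u)=O(|u|^2)$. Put $h(u)=\varphi(u,\zeta(u))$, so that $h=O(|u|^3)$. Since $\partial_y^2\varphi(0)$ is invertible and $\partial_u\partial_y\varphi(0)=0$,

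$$y-\zeta(u)=O(|s|),\qquad p=\nabla h(u)+O(|x||s|),\qquad\varphi(x)=h(u)+O(|s|^2). \tag{5.2}$$

Moreover $p=O(|x|^2)$. Along our sequence it follows that $y_m=O(|x_m|^2)$, $|x_m|\sim|u_m|$ and $|\nabla h(u_m)|\sim|w_m|\ne0$. The first component of (3.3) becomes

$$u_m-u_{m+1}=\nabla h(u_{m+1})+O\big(|u_{m+1}||\nabla h(u_{m+1})|\big).$$

On the segment from $u_m$ to $u_{m+1}$ we have $|u|\sim|u_{m+1}|$. As $\nabla^2h=O(|u|)$, the gradient of $h$ changes there by $O(|u_{m+1}||\nabla h(u_{m+1})|)$. Hence the polygon with $u(m)=u_m$ satisfies the hypotheses of Proposition 4.1, which gives the expansion of $x_m$.

Next, $h(u_m)\ge h(u_m)-h(u_{m+1})\ge c|p_m|^2$. So (5.2) gives $\varphi(x_m)\sim h(u_m)$. The restrictions on $\alpha=1/(\ell-2)$ follow from Lemma 4.2, since $\varphi\ge0$ implies $h\ge0$. ■

**THEOREM 5.1.** *Let $\mathbf A_1,\dots,\mathbf A_k$ be symmetric and positive definite, $1\le k\le n$. Every orbit converges to a critical point $\mathbf X$, and exactly one of the following holds.*

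*(i) $\mathbf X^{(m)}=\mathbf X$ for large $m$.*

*(ii) There are $\rho\in(0,1)$ and a tangent vector $\xi\ne0$ such that*

$$\mathbf X^{(m)}=\mathbf X+\rho^m(\xi+o(1)),\qquad f(\mathbf X)-f(\mathbf X^{(m)})\sim(\rho^{-1}-1)\operatorname{tr}\xi^T\mathbf A(\xi)\;\rho^{2m}.$$

*(iii) There are $\alpha\in\mathcal E$ and a tangent vector $\xi\ne0$ in the kernel of $\mathcal H_{\mathbf X}$ such that*

$$\mathbf X^{(m)}=\mathbf X+m^{-\alpha}(\xi+o(1)),\qquad f(\mathbf X)-f(\mathbf X^{(m)})\sim\frac{2\alpha^2}{1+2\alpha}\operatorname{tr}\xi^T\mathbf A(\xi)\;m^{-1-2\alpha}.$$

*For given matrices and a given limit only finitely many $\alpha$ are possible. If $\mathbf X$ is a local maximum, then $\alpha\in\mathcal E_{\max}$.*

*Proof:* By Proposition 3.1, (3.2) and Lemma 3.1, Proposition 5.1 applies to $x_m=\Psi^{-1}(\mathbf X^{(m)})$. It remains to use $\Psi(x)=\mathbf X+x+O(|x|^2)$ and, in case (ii), $2\varphi(x)=\langle Hx,x\rangle+O(|x|^3)$. ■

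*Remark.* In particular, if an orbit tends to a local maximum and its error is $o(m^{-1/2})$ along a subsequence, then it converges exponentially fast.

## 6. Special cases realizing all the exponents

We first give a criterion for the existence of an orbit with a prescribed exponent. It is a minimax argument of the usual linking type. The notation is that of Section 3.

**PROPOSITION 6.1.** *Let $\mathbf A(\mathbf X)=\mathbf{XS}$ with $\mathbf S>0$, let $\ell>2$, and let $e\ge0$ be an integer. Let $\Theta$ be a continuous map from a neighbourhood of $0$ to $\mathbb R^e$. Assume that, with fixed $c,C>0$:*

*(a) $\varphi(x)\ge c|x|^\ell$ whenever $\Theta(x)=0$;*

*(b) for every neighbourhood $U$ of $0$ there is a continuous map $\lambda\mapsto x(\lambda)$ from a closed ball centred at $0\in\mathbb R^e$ to $U\setminus\{0\}$, with $\varphi\le C|x|^\ell$ on its image, and with $\varphi\le C|x|^{\ell+1}$ and $\Theta(x(\lambda))=\lambda$ for $\lambda$ on the boundary sphere.*

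*Then some orbit tends to $\mathbf X$ as in Theorem 5.1(iii), with $\alpha=1/(\ell-2)$.*

For $e=0$ the ball is a point and has no boundary. The assumptions then say that $\varphi\ge c|x|^\ell$ near $0$, and that $\varphi\le C|x|^\ell$ at nonzero points arbitrarily near $0$.

*Proof:* Since $\mathbf S>0$, the step $x\mapsto x^+$ is single-valued and continuous near $0$, and it fixes $0$. Put $d=x-x^+$. By (3.3), $\nabla\varphi(x)=(I+H)d+o(|d|)$ as $x\to0$, and $I+H>0$ by (3.2). For a *partial step* $x'=x-\chi d$, $0\le\chi\le1$, Taylor's formula gives

$$\varphi(x)-\varphi(x')=\chi\big\langle\big(I+(1-\tfrac\chi2)H\big)d,d\big\rangle+o(\chi|d|^2).$$

The operator here is a convex combination of $I$ and $I+H$. Hence

$$\varphi(x)-\varphi(x')\ge c|x-x'||\nabla\varphi(x)|,\qquad|x-x'|\le C|\nabla\varphi(x)|. \tag{6.1}$$

We claim that, for all but finitely many $q\in(2,\ell+1)$,

$$\varphi(x)<|x|^q\ \Longrightarrow\ \varphi(x')<|x'|^q \tag{6.2}$$

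holds for all partial steps in a neighbourhood of $0$ depending on $q$. If (6.2) fails at $x$, then $x'\ne x$ and

$$c|x-x'||\nabla\varphi(x)|\le|x|^q-|x'|^q\le q|x|^{q-1}|x-x'|.$$

So $|\nabla\varphi(x)|$ and $|x-x'|$ are at most $C|x|^{q-1}$. For small $x$ it follows that $\frac12|x|^q\le|x'|^q\le\varphi(x)<|x|^q$. Thus $|x||\nabla\varphi(x)|\le K\varphi(x)$, with $K$ independent of $q$. By Lemma 4.1(b), applied to $\varphi$, such points accumulate at $0$ only if $q\in\mathcal L_K$. This proves the claim.

Choose $2<q_-<\ell<q_+<\ell+1$ for which (6.2) holds. Take them so close to $\ell$ that $[q_-,q_+]\setminus\{\ell\}$ contains none of the finitely many numbers $2+1/\alpha$ allowed at $\mathbf X$ by Theorem 5.1.

Let $\chi(x)\in[0,1]$ be continuous for $x\ne0$, equal to $1$ where $\varphi\ge|x|^{q_+}$, and equal to $0$ where $\varphi\le\frac12|x|^{q_+}$. The map $R(x)=x-\chi(x)(x-x^+)$, with $R(0)=0$, is continuous.

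Its iterates stay in any prescribed neighbourhood of $0$ if the starting point $x$ is near enough to $0$. Indeed, by (6.1) and (2.2), the steps ending in $\{\varphi\ge0\}$ have total length at most $C|\varphi(x)|^{1-\vartheta}$. A step into $\{\varphi<0\}$ multiplies the norm by at most a constant, and after it the point does not move.

Take $x(\lambda)$ from (b) with $U$ small. The images of the boundary points are fixed by $R$. Thus $\lambda\mapsto\Theta(R^mx(\lambda))$ is the identity on the boundary, and by Brouwer's theorem it has a zero $\lambda_m$. (For $e=0$ this is trivial.) By (a), the inequality $\varphi\ge|x|^{q_+}$ holds at $R^mx(\lambda_m)$. By (6.2) it holds at all the preceding iterates as well.

Let $\lambda$ be a limit point of the $\lambda_m$, and put $x_m=R^mx(\lambda)$. By continuity, and by (6.2) for $q_-$,

$$|x_m|^{q_+}\le\varphi(x_m)<|x_m|^{q_-}\qquad\text{for all }m. \tag{6.3}$$

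So $x_m\neq0$ and $\chi(x_m)=1$, and $\Psi(x_m)$ is an orbit. Its limit is a critical point near $\mathbf X$. There $\varphi=0$ by (2.2), and hence $x_m\to0$ by (6.3). These inequalities exclude cases (i) and (ii) of Theorem 5.1. In case (iii), $\varphi(x_m)\asymp|x_m|^{2+1/\alpha}$. So $2+1/\alpha\in[q_-,q_+]$, which forces $2+1/\alpha=\ell$. ■

By a *quadratic system* we mean a map $Q:\mathbb R^d\to\mathbb R^e$, $e\geq 1$, with $Q(0)=0$, whose components are polynomials of degree at most two.

**LEMMA 6.1.** *Let $\gamma=2$, or let $\gamma\ge3$ be rational. There is a quadratic system with $|Q(t)|\ge c|t|^\gamma$ near $0$, and with $|Q(t)|\le C|t|^\gamma$ along a continuous arc $t(s)$, $0\le s\le1$, which vanishes exactly at $s=0$.*

*Proof:* For $\gamma=2$ take $Q(t)=t^2$. Otherwise write $\gamma=M+j/p$ with integers $M\ge3$, $p\ge2$, $0\le j<p$. Let $t=(y_0,\dots,y_p,z_1,\dots,z_M)$, and let the components of $Q$ be

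$$y_p-y_0^2,\qquad y_i^2-y_{i-1}y_{i+1},\quad y_0y_{i+1}-y_1y_i\quad(1\le i<p),$$

$$z_1-y_j,\qquad z_{i+1}-y_0z_i\quad(1\le i<M),\qquad z_M .$$

On the arc $y_i=s^{p+i}$, $z_i=s^{ip+j}$ they all vanish, except for $z_M=s^{p\gamma}\asymp|t|^\gamma$.

Suppose that $Q(t)=o(|t|^\gamma)$ along a sequence $t\to0$, $t\ne0$. The second row gives $|t|\asymp|y|$ and

$$y_0^{M-1}y_j=o(|t|^\gamma). \tag{6.4}$$

Any limit point of $y/|y|$ satisfies $y_p=0$ and $y_i^2=y_{i-1}y_{i+1}$, hence $y_p=\dots=y_1=0$. So $|t|\asymp|y_0|$. Since $\gamma\ge3$, the ratios $v_i=y_i/y_0$ satisfy

$$v_{i+1}=v_1v_i+o(y_0),\qquad v_p=y_0+o(y_0).$$

Therefore $v_i=v_1^i+o(y_0)$. This gives $|v_1|\sim|y_0|^{1/p}$ and $|v_j|\sim|y_0|^{j/p}$, contradicting (6.4). ■

The next lemma expresses a quadratic system by orthogonality relations.

**LEMMA 6.2.** *For every quadratic system $Q$ there are $k<n$, subspaces $L_i\subset\mathbb R^n$ with orthogonal projections $\mathbf P_i$, and an analytic immersion $t\mapsto\mathbf Z(t)$ into the $n\times k$ matrices, with the following properties. For $\mathbf A_i=\mathbf I+\mathbf P_i$, the point $\mathbf X=\mathbf Z(0)$ is a global maximum of $f$ on $V_{n,k}$, with $\mathbf S=2\mathbf I$. Put $D(\mathbf Y)=(f(\mathbf X)-f(\mathbf Y))^{1/2}$. Then:*

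*(a) for $\mathbf Y\in V_{n,k}$ near $\mathbf X$ there is $t$ near $0$ with $\|\mathbf Y-\mathbf Z(t)\|+|Q(t)|\le CD(\mathbf Y)$;*

*(b) for $t$ near $0$ there is $\mathbf Y\in V_{n,k}$ with $\|\mathbf Y-\mathbf Z(t)\|+D(\mathbf Y)\le C|Q(t)|$;*

*(c) some $d$ entries of the last column of $\mathbf Z(t)$ form the vector $t$ times a positive analytic function.*

*Proof:* Take $k=d+2e$ blocks of variables $t^1,\dots,t^k$. The first $d$ are the scalars $t_1,\dots,t_d$. The others are vectors in $\mathbb R^d$, two for each component of $Q$. To each pair $i<l$ assign a function $\beta_{il}(t^i,t^l)$, affine in each argument, as follows.

- For the scalar $t_i$ and a vector block $t^l$, take $(t^l)_i-t_i$.
- For the two blocks belonging to a component $Q_\nu$, take a function with $\beta_{il}(t,t)=Q_\nu(t)$.
- For all other pairs take $0$.

Write $\beta_{il}=\mu_{il}(t^i)^T\mu_{li}(t^l)$, with affine maps into a Euclidean space $E_{il}=E_{li}$. Let $\mathbb R^n$ be the orthogonal sum of all the spaces $\mathbb R^{1+\dim t^i}$ and $E_{il}$. Let $\mathbf v_i(t^i)$ have the component $(1,t^i)$ in $\mathbb R^{1+\dim t^i}$, the component $\mu_{il}(t^i)$ in $E_{il}$ for each $l\ne i$, and zero elsewhere. Then $n>k$ and $\mathbf v_i^T\mathbf v_l=\beta_{il}$.

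Let $L_i$ be the span of the values of $\mathbf v_i$. The columns of $\mathbf Z(t)$ are the normalized $\mathbf v_i$, with all vector blocks equal to $t$. This is an immersion satisfying (c), and $\mathbf Z(t)^T\mathbf Z(t)=\mathbf I+O(|Q(t)|)$. On $V_{n,k}$,

$$f(\mathbf Y)=2k-\sum_i\operatorname{dist}(\mathbf y_i,L_i)^2 .$$

So $\mathbf X$ is a global maximum with $\mathbf S=2\mathbf I$, and the polar factor of $\mathbf Z(t)$ satisfies (b).

For (a), project $\mathbf y_i$ to $L_i$. This moves it by at most $D(\mathbf Y)$, and gives a positive multiple of $\mathbf v_i(t^i)$ for some small $t^i$. Since the $\mathbf y_i$ are orthogonal, all the $\beta_{il}$ are $O(D(\mathbf Y))$. Thus every vector block is within $O(D(\mathbf Y))$ of $t=(t_1,\dots,t_d)$, and $Q(t)=O(D(\mathbf Y))$. ■

**LEMMA 6.3.** *Let $P(u)$ be a polynomial all of whose terms have degrees between $2$ and $N$. There are positive definite data with $k<n$, a critical point $\mathbf X$ with $\mathbf S=2\mathbf I$, analytic coordinates $x=(u,y)$ centred at $\mathbf X$, and $\varepsilon>0$, such that near $0$*

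$$\varphi(u,0)=\varepsilon P(u)+O(|u|^{N+1}),\qquad\varphi(u,y)\ge\varphi(u,0)+c|y|^2 .$$

*Proof:* Let $\pi(u)$ be the vector of all monomials in $u$ of degrees $1,\dots,N$. Introduce a variable for each monomial, and write each monomial of degree at least two as a product of two lower ones. This gives a quadratic system $Q$ with $|Q(t)|\asymp|t-\pi(u)|$ near $0$, where $u$ is the part of $t$ of degree one.

Apply Lemma 6.2. The points $\mathbf Z(\pi(u))$ form a submanifold of $V_{n,k}$ on which $D=0$. By part (a), $D$ is at least a constant times the distance from it. Choose coordinates $(u,y)$ in which these points are $(u,0)$. Then $\varphi(u,0)=0$ and $\varphi\ge c|y|^2$.

Replace $\mathbf A_k$ by $\mathbf A_k-2\mathbf B$, where $\mathbf B$ is a small symmetric matrix acting on the entries named in part (c). These entries vanish at $\mathbf X$, so $\mathbf X$ remains critical with $\mathbf S=2\mathbf I$. Denote the new function by $\varphi_{\mathbf B}$. Solve $\partial_y\varphi_{\mathbf B}=0$ by $y=\zeta_{\mathbf B}(u)$, and put $h_{\mathbf B}(u)=\varphi_{\mathbf B}(u,\zeta_{\mathbf B}(u))$.

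This function is analytic in $(\mathbf B,u)$, with $h_0=0$ and $h_{\mathbf B}=O(|u|^2)$. Its differential with respect to $\mathbf B$ at $0$ is

$$\mathbf B\mapsto\varrho(u)\,\pi(u)^T\mathbf B\,\pi(u),$$

with $\varrho$ analytic and positive. Hence the map sending $\mathbf B$ to the Taylor coefficients of $h_{\mathbf B}$ of degrees $2,\dots,N$ is a submersion at $0$. For small $\varepsilon>0$ it therefore takes the value $\varepsilon P$ at a small $\mathbf B$. Finally replace $y$ by $y-\zeta_{\mathbf B}(u)$. The required inequality holds because $\partial_y^2\varphi_{\mathbf B}(0)>0$. ■

**THEOREM 6.1.** *(i) For every $\alpha\in\mathcal E_{\max}$ there are $k<n$, positive definite matrices $\mathbf A_1,\dots,\mathbf A_k$, and an orbit that converges to a global maximum with exponent $\alpha$.*

*(ii) For every $\alpha\in\mathcal E$ there are $k<n$, positive definite matrices $\mathbf A_1,\dots,\mathbf A_k$, and an orbit with exponent $\alpha$.*

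*Proof:* (i) Put $\gamma=1+1/(2\alpha)$, which is $2$ or a rational number at least $3$. Take $Q$ from Lemma 6.1 and the matrices from Lemma 6.2. Part (a) of the latter gives

$$\|\mathbf Y-\mathbf X\|\le C\big(D(\mathbf Y)+|t|\big)\le CD(\mathbf Y)^{1/\gamma},$$

that is, $\varphi\ge c|x|^{2\gamma}$. Part (b), applied along the arc $t(s)$, gives points with $|x|\asymp|t(s)|$ and $\varphi\le C|x|^{2\gamma}$. Apply Proposition 6.1 with $e=0$ and $\ell=2\gamma$.

(ii) Put $\gamma=1+1/\alpha$, which again is $2$ or a rational number at least $3$. Take $Q:\mathbb R^d\to\mathbb R^e$ from Lemma 6.1. Apply Lemma 6.3 with $u=(t,\lambda)\in\mathbb R^d\times\mathbb R^e$, with $P=\lambda^TQ(t)$, and with $N\ge\gamma+1$. Up to a linear change, the resulting coordinates are of the kind used in Section 3. Define

$$\Theta(t,\lambda,y)=\lambda-|t|\frac{Q(t)}{|Q(t)|}\quad(t\ne0),\qquad\Theta(0,\lambda,y)=\lambda .$$

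This map is continuous near $0$. Where it vanishes we have $|\lambda|=|t|$ and

$$\varphi\ge\varepsilon|t||Q(t)|-C|t|^{\gamma+2}+c|y|^2\ge c|x|^{\gamma+1}.$$

For small $s_0>0$ and $|\lambda|\le s_0$, put $x(\lambda)=(t(s_0-|\lambda|),\lambda,0)$. These points are nonzero and satisfy $\varphi\le C|x|^{\gamma+1}$. On the boundary $t=0$, so there $\varphi=O(|x|^{\gamma+2})$ and $\Theta=\lambda$. Apply Proposition 6.1 with $\ell=\gamma+1$. ■

*Remark.* Every $\rho\in(0,1)$ also occurs at a global maximum: take $k=1$, $n=2$ and $\mathbf A_1=\operatorname{diag}(1,\rho)$. So no rate can be removed from Theorem 5.1. The dimensions in Theorem 6.1 depend on $\alpha$; we do not determine which exponents occur for fixed $n$ and $k$.

## 7. Generalization to analytic convex functions

Section 7 of [BMTZ98] considers $f(\mathbf X)=\sum_if_i(\mathbf x_i)$ with convex $f_i$, where $\mathbf A(\mathbf X)$ in (3.1) is replaced by

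$$\mathbf G(\mathbf X)=(\nabla f_1(\mathbf x_1),\dots,\nabla f_k(\mathbf x_k)).$$

An example given there, built from a supremum of linear functions, shows that convexity alone does not imply convergence. For analytic functions with positive definite Hessians our results persist.

**THEOREM 7.1.** *Let $f_1,\dots,f_k$ be real analytic on $\mathbb R^n$, with everywhere positive definite Hessians. Then every orbit converges to a critical point $\mathbf X$. Unless it becomes constant, its error is $\rho^m(\xi+o(1))$ with $0<\rho<1$, or $m^{-\alpha}(\xi+o(1))$ with $\alpha\in\mathcal E$, where $\xi\ne0$. If $\mathbf X$ is a local maximum, then $\alpha\in\mathcal E_{\max}$.*

*Proof:* The $f_i$ are strongly convex on the unit ball, so a step increases $f$ by at least $c\|\Delta\|^2$. The proof of Proposition 3.1 therefore applies, and $\mathbf G(\mathbf X)=\mathbf{XS}$ with $\mathbf S\ge0$.

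Use the Euclidean Hessian of $f$ at $\mathbf X$ as the scalar product, and put $\varphi=f(\mathbf X)-f\circ\Psi$. Then (3.2) holds again. Moreover

$$\langle\nabla\varphi(x^+),\eta\rangle=\operatorname{tr}\big(\mathbf G(\Psi(x))-\mathbf G(\Psi(x^+))\big)^Td\Psi(x^+)\eta ,$$

which gives (3.3) as in Lemma 3.1. Proposition 5.1 completes the proof. ■
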